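# A Short Proof of the Small-Noise Gaussian Limit for Nonlinear Constraints in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be conditioned on a nonlinear event by treating the statistic that defines the event as Gaussian, given the noisy state. Finzi et al. (2023) support this approximation with a small-noise limit theorem, which they argue by controlling cumulants of every order. We prove their theorem with one change of variables and one elementary limit of integrals. That limit yields the conditional mean, the conditional covariance and the law of the nonlinear statistic. The proof takes no derivative of the data density and only one derivative of the constraint, so it also covers constraints that are not analytic or have no finite moments.

## 1 Introduction

Rare events in a physical system are expensive to find by simulation, and a trained diffusion model offers a way to sample them directly. Steering the model toward an event defined by a statistic $C$ requires the law of $C(x_0)$ given the noisy state $x_t$, which is rarely available. Finzi et al. (2023) replace it with a Gaussian, obtained by matching two moments of $x_0$ and linearizing $C$. Their main theorem states that $C(x_0)$, standardized according to this Gaussian, is asymptotically standard normal as the noise disappears.

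We ask two questions about that theorem. First, *can it be proved without looking beyond the second moment?* Second, *which of its hypotheses are needed?*

For the first, we measure $x_0$ in units of the noise. In this coordinate the conditional density converges pointwise to a Gaussian, and the standardized statistic converges pointwise to a linear map. Both limits can be taken inside the same integral. The whole argument is the half page of Appendix A.

For the second, the argument needs only a continuous density and a continuously differentiable constraint. The density must be positive, and the Jacobian must have full rank, at the limiting point. These two conditions are implicit in the original statement. We show that they hold almost surely under its hypotheses and that neither can be dropped.

## 2 Related Work

**Moment matching in diffusion models** The theorem is due to Finzi et al. (2023), and theirs is the only earlier proof of it that we know. It uses higher-order versions of Tweedie's formula (Efron, 2011; see also Meng et al., 2021) and the cumulant criterion of Janson (1988). Boys et al. (2023) study the same approximation for linear observations and bound the sampling error for priors comparable to a Gaussian. Burns and Fridovich-Keil (2026) examine its failures at intermediate noise levels.

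**Asymptotic normality of posteriors** It is classical that a positive continuous prior, observed through small Gaussian noise, gives an asymptotically Gaussian posterior. Hartigan (1996) characterizes the priors with this property. Our estimate is Laplace's method as used in Bernstein–von Mises theorems: rescale, apply dominated convergence near the center, and bound the tail. Versions that control posterior moments appear in Bickel and Yahav (1969) and Chernozhukov and Hong (2003).

**Nonlinear statistics** Gaussian limits are usually carried through a nonlinear map by the delta method. Viewing difference quotients as a convergent family of maps is also standard, through the extended continuous mapping theorem (van der Vaart, 1998, Chapters 3, 18 and 20). We claim neither this idea nor Laplace's estimate as new. Our simplification is to put the varying map inside that estimate, after which none of these limit theorems is needed.

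## 3 Diffusion Model and Gaussian Approximation

**Background** Let $x_0\in\mathbb R^d$ have density $p$, and let

$$p(x_t\mid x_0)=\mathcal N(x_t;\,s_tx_0,\,\sigma_t^2I).$$

Here $s_t,\sigma_t>0$ for $t>0$, and $s_t\to1$, $\sigma_t\to0$ as $t\to0$. These are the transition laws of the forward diffusion, which has continuous paths. The reverse SDE with the exact score describes the same process backwards in time (Song et al., 2021).

Write $\varphi$ for the standard Gaussian density. For every value of $x_t$, Bayes' rule gives

$$p(x_0\mid x_t)\;\propto\;p(x_0)\,\varphi\!\left(\frac{x_t-s_tx_0}{\sigma_t}\right).\tag{1}$$

The Gaussian factor makes all moments of this law finite. Set

$$\hat x_0=\mathbb E[x_0\mid x_t],\qquad \hat\Sigma=\mathrm{Cov}[x_0\mid x_t].$$

Finzi et al. evaluate these two quantities by Tweedie's formulas. We need only their definitions.

**Application to nonlinear constraints** Let $C:\mathbb R^d\to\mathbb R^n$ be Borel measurable. Where it exists, $\nabla C$ is the $d\times n$ matrix whose columns are the gradients of the components of $C$. The approximation treats

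$$T_t=\big(\nabla C(\hat x_0)^\top\hat\Sigma\,\nabla C(\hat x_0)\big)^{-1/2}\big(C(x_0)-C(\hat x_0)\big)\tag{2}$$

as standard normal when $x_0$ is drawn from (1).

## 4 Results

### 4.1 The Small-Noise Limit

We allow the conditioning value to move with $t$. This covers both a fixed value and a sample path.

**Theorem 1.** *Let $(x_t)_{t>0}$ be any points with $x_t\to a$ as $t\to0$. Suppose that $p$ is continuous at $a$ with $p(a)>0$, and that $C$ is continuously differentiable near $a$ with $\nabla C(a)$ of rank $n$. Then $T_t$ is defined for all small $t$ and, conditioned on $x_t$,*

$$T_t\to_d\mathcal N(0,I_n)\qquad\text{as }t\to0.$$

**Proof:** See Appendix A.

Finzi et al. assume that $C$ is analytic and that the densities are smooth for $t\in[0,1]$, so in particular $p$ is continuous. Their statement also presupposes that $\nabla C$ has rank $n$ somewhere, since otherwise (2) is never defined. Nothing more is required.

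**Corollary 2** (Theorem 1 of Finzi et al., 2023). *Suppose that $p$ is continuous, $C$ is analytic, and $\nabla C$ has rank $n$ at some point. Then*

$$U=\{a:\ p(a)>0,\ \operatorname{rank}\nabla C(a)=n\}$$

*has probability one under $p$. The conditional law of $T_t$ converges to $\mathcal N(0,I_n)$ when $x_t$ is held at any point of $U$, and also along almost every path of the diffusion.*

**Proof:** See Appendix B.

Their intermediate result, $\hat\Sigma^{-1/2}(x_0-\hat x_0)\to_d\mathcal N(0,I)$, is the special case $C(x)=x$.

### 4.2 Degenerate Points

The conclusion can be false outside $U$, so excluding those points does not weaken the theorem. Take $d=n=1$, $s_t=1$, $\sigma_t^2=t$ and $x_t=0$, and put $v=t/(1+t)$. In both examples below, $C$ is analytic and the marginal densities are jointly smooth in $(t,x)$.

**Vanishing density** Let $p(x)=x^2\varphi(x)$ and $C(x)=x$. The density (1) is proportional to $x^2e^{-x^2/(2v)}$, with mean $0$ and variance $3v$. For every $t$, the variable $T_t$ therefore has the same non-Gaussian density, proportional to $u^2e^{-3u^2/2}$.

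**Vanishing gradient** Let $p=\mathcal N(1,1)$ and $C(x)=x^2$. The law (1) is $\mathcal N(v,v)$, so

$$T_t=\frac{x_0^2-v^2}{2v^{3/2}}\ge-\frac{\sqrt v}{2}.$$

This rules out a standard normal limit.

### 4.3 Comparison with Earlier Arguments

**The cumulant argument** The original proof writes (1) as an exponential family, computes its cumulant tensors of all orders, and applies Janson's criterion. It then expands $C$ in a Taylor series, estimates all cumulants again, and applies the criterion a second time. Appendix A uses none of these steps.

Avoiding them also closes a gap, because analyticity does not ensure that the cumulants of $C(x_0)$ exist. For $p=\varphi$ and $C(x)=e^{x+x^3}$, the law (1) is Gaussian and $\mathbb E[C(x_0)\mid x_t]=\infty$ for every $t>0$. Theorem 1 applies to this example at every $a$.

**The textbook argument** One could also assemble a proof from a Bernstein–von Mises theorem, convergence of posterior moments, a delta method with a moving center, and Slutsky's lemma. In Appendix A, one short estimate does the work of the first two. The last two reduce to an ordinary limit of vectors at a fixed point $z$. The only theorems invoked are dominated convergence and the mean value theorem.

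## 5 Conclusion

The Gaussian limit behind moment-matched conditioning follows from a single limit of integrals, provided that the integrand may depend on the noise level. Smoothness of the density and higher derivatives of the constraint play no part. Analyticity serves only to make the degenerate points negligible. Appendix C describes what the result leaves open.

## Appendix A: Convergence in the Noise Coordinate

Assume the hypotheses of Theorem 1. Put $y=x_t/s_t$ and $h=\sigma_t/s_t$, so that $y\to a$ and $h\to0$. Substitute $x_0=y+hz$. By (1), the conditional density of $z$ is proportional to $p(y+hz)\varphi(z)$.

**Lemma 3.** *If Borel functions $G_t$ converge pointwise to $G$ and satisfy $|G_t(z)|\le1+|z|^2$, then*

$$\mathbb E[G_t(z)\mid x_t]\to\int G(z)\varphi(z)\,dz.$$

*Proof.* It suffices to show that

$$\int G_t(z)\,p(y+hz)\,\varphi(z)\,dz\;\to\;p(a)\int G(z)\varphi(z)\,dz,$$

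since we can then divide by the case $G_t=1$. Choose $\delta>0$ so that $p$ is bounded within distance $2\delta$ of $a$, and take $t$ small enough that $|y-a|\le\delta$. The integral over $|z|\le\delta/h$ has the stated limit by dominated convergence, with a multiple of $(1+|z|^2)\varphi(z)$ as the bound. Since $\int p(y+hz)\,dz=h^{-d}$, the rest has absolute value at most

$$h^{-d}\sup_{|z|>\delta/h}(1+|z|^2)\varphi(z)\;\to\;0.\qquad\blacksquare$$

We apply the lemma first to the two moments and then to the constraint.

*Proof of Theorem 1.* The choices $G_t=z_i$ and $G_t=z_iz_j$ give

$$m:=\mathbb E[z\mid x_t]\to0,\qquad V:=\mathrm{Cov}[z\mid x_t]\to I.$$

As $\hat x_0=y+hm\to a$ and $\hat\Sigma=h^2V$, equation (2) reads

$$T_t(z)=\big(\nabla C(\hat x_0)^\top V\,\nabla C(\hat x_0)\big)^{-1/2}\;\frac{C(y+hz)-C(y+hm)}{h}.$$

Let $J=\nabla C(a)$. The matrix in parentheses tends to the positive definite matrix $J^\top J$, so $T_t$ is defined for small $t$. For fixed $z$, both arguments of $C$ tend to $a$. By the mean value theorem in each component, the fraction tends to $J^\top z$. Hence, for every $z$,

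$$T_t(z)\to Az,\qquad A:=(J^\top J)^{-1/2}J^\top.$$

For any continuous $f:\mathbb R^n\to[-1,1]$, the choice $G_t=f\circ T_t$ now gives

$$\mathbb E[f(T_t)\mid x_t]\to\int f(Az)\varphi(z)\,dz.$$

Since $AA^\top=I_n$, the right side is the mean of $f$ under $\mathcal N(0,I_n)$. $\blacksquare$

## Appendix B: Analytic Constraints and Sample Paths

We use one standard fact: a real analytic function on $\mathbb R^d$ that is not identically zero vanishes only on a Lebesgue null set (Mityagin, 2020).

*Proof of Corollary 2.* Applying this fact to $\det(\nabla C^\top\nabla C)$ shows that $\nabla C$ has rank $n$ almost everywhere. The set $\{p=0\}$ has probability zero, so $U$ has probability one. Theorem 1 applies to every path that converges to a point of $U$. This includes the constant paths in $U$. It also includes almost every diffusion path, because such a path is continuous and its value at time $0$ has density $p$. $\blacksquare$

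The limit also holds after averaging over $x_t$: set $T_t=0$ where (2) is undefined, and apply bounded convergence to $\mathbb E[f(T_t)\mid x_t]$.

## Appendix C: Limitations

**Scope:** Like the original theorem, the result assumes a density on $\mathbb R^d$ and exact conditional moments. It concerns convergence in distribution, which does not by itself control conditional scores or relative errors far in the tails.

**Rates:** Neither theorem asserts a rate. Finzi et al. discuss the decay of individual cumulants within their proof, and our argument does not estimate those cumulants. The proof in Appendix A is unchanged if $\hat\Sigma$ is replaced by $(\sigma_t/s_t)^2I$, so explaining the practical benefit of the full covariance requires a finer statement than this limit.
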